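# The critical truncation radius of the autoregression bootstrap with Gaussian innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autoregression bootstrap of Krebs and Franke for functional kernel estimates uses only the regressors in a Lipschitz ball, whose radius $r_n$ grows at an unspecified rate. We determine how fast it may grow, for the uniform kernel, Gaussian innovations, a bandwidth $h$ whose window holds about $h^{-2}$ observations, and a pilot bandwidth $h^{\gamma+o(1)}$.

First let the curves lie in a space of dimension $D$, let the operator be a bounded smooth contraction, and let $1/2<\gamma<1$. If $\gamma D<2$, no truncation is needed. If $\gamma D>2$, there is an explicit critical radius of order $\sqrt{\log n}$. A constant factor below it, the bootstrap is consistent for every such operator. A constant factor above it, the bootstrap fails even for independent data, at their mean.

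In infinite dimension no radius need work. For independent smooth Gaussian curves with geometric eigenvalues, the bootstrap confidence ball at the mean has limiting coverage zero for every $r_n\to\infty$ and every $0<\gamma<1$. The cause is a vanishing fraction of residuals that are exactly zero. Deleting them restores consistency in both settings.

**Keywords:** Autoregression bootstrap; Bootstrap failure; Functional time series; Isolated points; Small ball probabilities; Truncation

**MSC 2020:** Primary 62F40, 62M10; Secondary 62G09, 62R10

## 1 Introduction

The limit laws of kernel estimates for functional data involve unknown small ball probabilities, so inference is often based on resampling. For a time series, the most direct method is to fit the dynamics and simulate from the fit. We study this method, the autoregression bootstrap, in the model

$$X_t=\Psi(X_{t-1})+\varepsilon_t,\qquad t\in\mathbb Z,\tag{1.1}$$

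where $X_t$ is a random curve and $\Psi$ may be nonlinear.

For real-valued series, its consistency was proved by Franke, Kreiss and Mammen (2002). Franke, Kreiss, Mammen and Neumann (2002) studied the ergodicity of the simulated process. For curves, Ferraty, Van Keilegom and Vieu (2010) and Zhu and Politis (2017) treat schemes that keep the observed regressors, and Franke and Nyarige (2019) treat linear operators. Krebs and Franke (2018), henceforth KF, formulate the autoregression bootstrap for kernel estimates in (1.1).

Like Franke, Kreiss and Mammen, KF truncate. Outside a Lipschitz ball of radius $r_n$ they replace the pilot estimate by the sample mean and discard the residuals. The radius must satisfy three uniform convergence conditions. KF obtain it by a diagonal argument, for curves on an interval, and without a rate. This leaves open how large $r_n$ may be, and whether the bootstrap itself needs the truncation.

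A regressor with no other regressor within the pilot bandwidth is fitted by its own response, so its residual is zero. The shrinkage of fitted residuals is well known. It motivates the predictive residuals of Pan and Politis (2016), and it distorts the residual bootstrap in high-dimensional linear models (El Karoui and Purdom, 2018). Counting isolated points is also a classical problem (Penrose, 2003; Penrose and Yang, 2025). In our setting the zero residuals are a vanishing fraction of the sample, and the residual law converges in the Mallows metric. They can nevertheless dominate the bootstrap. A zero innovation places the simulated process at its fitted conditional mean, and this can produce far more visits to the smoothing window than the true process makes.

For the uniform kernel, Gaussian innovations and the bandwidths in (B) below, we prove three results.

1. In dimension $D$, for bounded smooth contractions, truncation is superfluous if $\gamma D<2$. If $\gamma D>2$, we find the largest radius that works for all such operators, including its constant (Theorem 3.1).
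2. For an infinite-dimensional Gaussian white noise, evaluated at its mean, every sequence $r_n\to\infty$ fails (Theorem 3.2).
3. In both settings, deleting the zero residuals gives a consistent bootstrap, with or without truncation (Theorem 3.3).

To our knowledge, neither the threshold nor this kind of failure has been established before.

Section 2 defines the procedure and Section 3 states the results. Section 4 contains the proofs. Appendix A supplies Gaussian estimates, bounds for the pilot and two martingale lemmas.

## 2 General notation and framework

The curves are defined on a convex body $\mathcal D\subset\mathbb R^d$, where $d$ is arbitrary. They belong to $\mathcal H=L^2(\mathcal D,\nu)$, for a finite measure $\nu$ with positive density. We write $\|\cdot\|$ for the norm of $\mathcal H$ and $B(y,\rho)$ for closed balls. The norm $\|y\|_{\rm Lip}$ is the sum of the supremum norm and the Lipschitz constant of $y$.

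The process lives in a linear space $\mathcal S$ of Lipschitz functions. Put $\mathcal U(r)=\{y\in\mathcal S:\|y\|_{\rm Lip}\le r\}$. Throughout, $r_n\to\infty$ is deterministic. The value $r_n=\infty$ is allowed and means no truncation.

We observe $X_0,\dots,X_n$ from the stationary solution of (1.1). Let

$$\mathcal N_\rho(y)=\{1\le j\le n:\|X_{j-1}-y\|\le\rho\}.$$

When this set is nonempty, let $\tilde\Psi_\rho(y)$ be the average of the $X_j$, $j\in\mathcal N_\rho(y)$. The estimator is

$$\hat\Psi_\rho(y)=\begin{cases}\tilde\Psi_\rho(y)&\text{if }y\in\mathcal U(r_n)\text{ and }\mathcal N_\rho(y)\ne\emptyset,\\ \bar X_n=n^{-1}\sum_{j=1}^nX_j&\text{otherwise.}\end{cases}$$

Up to a shift of the time index, this is KF's estimator with the uniform kernel. We have extended their default value $\bar X_n$ to empty windows.

For the pilot bandwidth $b$, put $k(y)=|\mathcal N_b(y)|$, $k_j=k(X_{j-1})\ge1$ and $\hat\varepsilon_j=X_j-\hat\Psi_b(X_{j-1})$. Define

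$$\mathcal I_n=\{1\le j\le n:X_{j-1}\in\mathcal U(r_n)\},\qquad\mathcal Z_n=\{j\in\mathcal I_n:k_j=1\},\qquad M_n=|\mathcal Z_n|.$$

Then $\hat\varepsilon_j=0$ for $j\in\mathcal Z_n$. The *plain* bootstrap, which is KF's, resamples from $\mathcal J_n=\mathcal I_n$. The *pruned* bootstrap resamples from $\mathcal J_n=\mathcal I_n\setminus\mathcal Z_n$.

**Algorithm 2.1.**

1. Let $\bar\varepsilon$ be the average of the $\hat\varepsilon_j$, $j\in\mathcal J_n$. Draw $J_1,\dots,J_n$ independently and uniformly from $\mathcal J_n$, and put $\varepsilon_t^*=\hat\varepsilon_{J_t}-\bar\varepsilon$.
2. Put $X_0^*=X_0$ and $X_t^*=\hat\Psi_b(X_{t-1}^*)+\varepsilon_t^*$.
3. Compute the estimator $\hat\Psi_h^*$ from $X_0^*,\dots,X_n^*$.

Fix $x\in\mathcal S$. Put $F_x(h)=\mathbb P(\|X_0-x\|\le h)$ and $m=nF_x(h)$. We compare

$$T_n=\sqrt m\,\big(\hat\Psi_h(x)-\Psi(x)\big)\qquad\text{and}\qquad T_n^*=\sqrt m\,\big(\hat\Psi_h^*(x)-\hat\Psi_b(x)\big).$$

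The symbols $\mathbb P^*$, $\mathbb E^*$ and $\mathcal L^*$ are conditional on the data. The bootstrap is *consistent* if the bounded Lipschitz distance between $\mathcal L^*(T_n^*)$ and $\mathcal L(T_n)$ tends to zero in probability.

Given a nominal level in $(0,1)$, let $c_n^*$ be the corresponding conditional quantile of $\|T_n^*\|$. The *bootstrap confidence ball* for $\Psi(x)$ is $B(\hat\Psi_h(x),c_n^*/\sqrt m)$. It can be computed without knowing $m$.

Finally, $\mathfrak G(0,\Gamma)$ is the centred Gaussian law with covariance $\Gamma$, and $d_2$ is the Mallows metric.

## 3 The critical radius

The innovations are $\varepsilon_t=\sum_i\sqrt{\lambda_i}\,\xi_{t,i}e_i$. Here the $\xi_{t,i}$ are independent standard normal variables and the $e_i$ are orthonormal Lipschitz functions. Let $\Gamma$ be the covariance operator of $\varepsilon_t$. We consider two models and one bandwidth condition.

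**(F)** *Finite dimension.* The space is $\mathcal S=\operatorname{span}(e_1,\dots,e_D)$, and $\lambda_1,\dots,\lambda_D>0$. The map $\Psi:\mathcal S\to\mathcal S$ is bounded, has a Lipschitz derivative $\Psi'$, and has Lipschitz constant $L_\Psi<1$. The point $x\in\mathcal S$ is arbitrary.

**(W)** *Infinite-dimensional white noise.* The $e_i$ form a basis of $\mathcal H$, and $\|e_i\|_{\rm Lip}$ grows at most polynomially, as for the cosine basis on $[0,1]$. We have $\lambda_i=e^{-ai}$ with $a>0$, $\Psi=0$ and $x=0$. The space $\mathcal S$ consists of all Lipschitz functions.

**(B)** *Bandwidths.* We have $h\sqrt m\to L\in(0,\infty)$ and $\log b/\log h\to\gamma$. Under (F), $1/2<\gamma<1$. Under (W), $0<\gamma<1$.

For $1/2<\gamma<1$, condition (B) gives KF's bandwidth condition (A5) with Hölder exponent $\alpha=1$. Conversely, if $\alpha\le1$ and $L>0$, their condition confines $\gamma$ to $[1/2,1]$. Model (W) has the exponential decay required in their (A4)(i), but it does not satisfy their small ball condition (A3). On the finite-dimensional character of such conditions, see Azaïs and Fort (2013).

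Gaussian curves do not in general have the uniformly bounded Lipschitz constants required in KF's (A4)(ii), so our examples do not contradict their theorem. That requirement has to be relaxed in any case. Together with (A2)(i), it confines the support of $X_t$ to functions with Lipschitz constant at most some $C$. Condition (A3) puts the whole linear space $\mathcal S$ in the support. Both can hold only if $\mathcal S$ consists of constants.

Under (F), define

$$r_n^*=\sigma\sqrt{2\log(nb^D)},\qquad\sigma=\min\{\|y\|_{\rm Lip}:y\in\mathcal S,\ \langle\Gamma^{-1}y,y\rangle=1\}.$$

Call $x$ a *value of order* $\kappa\ge0$ if, for some $c,R>0$ and all small $\rho$,

$$\operatorname{Leb}\{y\in\mathcal S:\|y\|\le R,\ \|\Psi(y)-x\|\le\rho\}\ge c\rho^\kappa.\tag{3.1}$$

If $\Psi$ equals $x$ on a nonempty open set, then $x$ is a value of order $0$. If $\Psi(y)$ depends on $y$ only through $\kappa$ linear functionals, then every point of its range is a value of order $\kappa$.

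**Theorem 3.1.** *Assume (F) and (B). Then $T_n\Rightarrow\mathfrak G(0,\Gamma)$, and the plain bootstrap behaves as follows.*

*(i) It is consistent if $\gamma D<2$, or if $\limsup r_n/r_n^*<1$.*

*(ii) Suppose that $x$ is a value of order $\kappa$, that $\gamma D>2+\kappa$, and that $\liminf r_n/r_n^*>1$. Then for every $\delta>0$,*

$$\mathbb P^*\big(\|T_n^*\|>L\|\Psi'(x)\|+\delta\big)\to0\quad\text{in probability},$$

*and the bootstrap is inconsistent. If also $\Psi'(x)=0$, the coverage of the bootstrap confidence ball tends to zero.*

Part (ii) applies with $\kappa=0$ to $\Psi=0$ and $x=0$. The theorem therefore identifies the truncation needed for validity throughout (F):

| Dimension | Truncation needed |
|---|---|
| $D\le2$ | none |
| $D=3$ | none if $\gamma<2/3$; critical radius $r_n^*$ if $\gamma>2/3$ |
| $D\ge4$ | critical radius $r_n^*$ for every $\gamma\in(1/2,1)$ |

The failure also occurs for dependent data. For $D\ge6$ and a single-index operator in (F), the untruncated bootstrap is inconsistent at every point of the range of $\Psi$, for every $\gamma\in(1/2,1)$.

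In infinite dimension, even an arbitrarily slow growth of $r_n$ does not help.

**Theorem 3.2.** *Assume (W) and (B). Then $T_n\Rightarrow\mathfrak G(0,\Gamma)$. For every sequence $r_n\to\infty$ and every $\delta>0$, the plain bootstrap satisfies $\mathbb P^*(\|T_n^*\|>\delta)\to0$ in probability. The coverage of the bootstrap confidence ball tends to zero.*

The reason is that a curve can be isolated because one high-frequency coefficient is unusually large, while its Lipschitz norm remains ordinary. The last theorem shows that the zero residuals are the only obstruction in these models.

**Theorem 3.3.** *Assume (B) and either (F) or (W). The pruned bootstrap is consistent for every sequence $r_n\to\infty$, including $r_n=\infty$.*

We do not decide the boundary cases $\gamma D=2$ and $r_n\sim r_n^*$. We also do not treat other kernels, or a statistic studentized by the window count of the bootstrap series.

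## 4 Technical results

Put $\ell=\log n$, $\phi(\rho)=\mathbb P(\|\varepsilon_t\|\le\rho)$ and $\mathcal F_t=\sigma(X_u:u\le t)$. Let $\mathcal F_t^*$ be generated by the data and $J_1,\dots,J_t$. We write w.h.p. for "with probability tending to one". The constants $c,C>0$ may change from line to line. Factors $n^{o(1)}$ are deterministic, and uniform in the times, pasts and points concerned.

Under (F), identify $\mathcal S$ with $\mathbb R^D$. Let $f$ be the density of $\varepsilon_t$, let $f_X(x)=\mathbb Ef(x-\Psi(X_0))$, and let $\omega_D$ be the volume of the unit ball. Then $m\sim\omega_Df_X(x)nh^D$ and $h\asymp n^{-1/(D+2)}$. Under (W), Lemma A.1 gives $\log^2(1/h)\sim a\ell$, so $m=n^{o(1)}$. In both models, $h$, $b$ and $h/b$ decay faster than every power of $1/\ell$.

To treat the models together, define

$$(\theta,\beta,N)=\begin{cases}\big(\gamma D/(D+2),\ b^2,\ D\big)&\text{under (F)},\\ \big(\gamma^2,\ 0,\ \lceil(4/a)\log(1/b)\rceil\big)&\text{under (W)},\end{cases}$$

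and

$$q(y)=\frac12\sum_{i\le N}\frac{\langle y,e_i\rangle^2}{\lambda_i},\qquad\mathcal Y=\Big\{y\in\mathcal S:|\langle y,e_i\rangle|\le15\sqrt{\lambda_i(\ell+i)}\text{ for all }i\Big\}.$$

The function $\sqrt q$ is a seminorm, and $q(y)\le n^{o(1)}\|y\|^2$. On $\mathcal Y$ we have $\|y\|\le C\sqrt\ell$ and, for large $n$, $q(y)\le\ell^2$. Under (F), boundedness of $\Psi$ gives

$$f(y-\Psi(y'))=\exp\{-q(y)+O(1+\|y\|)\}\quad\text{uniformly in }y,y'.\tag{4.1}$$

Let $E_n$ be the event that $X_0,\dots,X_n,\varepsilon_1,\dots,\varepsilon_n$ all lie in $\frac15\mathcal Y$. A union bound gives $\mathbb P(E_n)\to1$. On $E_n$, the pilot takes values in $\frac15\mathcal Y$, the residuals and $\bar\varepsilon$ lie in $\frac25\mathcal Y$, and every $X_t^*$ lies in $\mathcal Y$.

Fix $0<s<(1-\theta)/8$ so small that

$$\ell^4\big(\beta+n^{-(1-\theta-5s)/2}\big)=o(hn^{-s}).\tag{4.2}$$

Under (W) this is automatic. Under (F) it is possible because $b^2/h=h^{2\gamma-1+o(1)}$ and $n^{-(1-\theta)/2}/h=h^{D(1-\gamma)/2+o(1)}$.

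Call $y\in\mathcal Y$ *regular* if $k(y)\ge n^{1-\theta-5s}$. By Lemma A.2 and (4.2), the following hold w.h.p.

* **(R1)** If $y,w\in\mathcal Y$, $\|y-w\|\le b$ and $q(w)\le4s\ell$, then $y$ is regular.
* **(R2)** At every regular $y$, $\|\tilde\Psi_b(y)-\Psi(y)\|\le hn^{-s}$.

Put $\mathcal G_n=\{j\in\mathcal I_n:q(X_{j-1})\le s\ell\}$ and $\mathcal B_n=\mathcal I_n\setminus(\mathcal G_n\cup\mathcal Z_n)$. W.h.p., $\mathcal I_n$ is the disjoint union of $\mathcal G_n$, $\mathcal B_n$ and $\mathcal Z_n$, and

$$\|\hat\varepsilon_j-\varepsilon_j\|\le hn^{-s}\qquad(j\in\mathcal G_n).\tag{4.3}$$

We begin with global properties of the residuals. They hold for both versions of the bootstrap.

**Lemma 4.1.**

*(i) The ratios $|\mathcal G_n|/n$ and $|\mathcal J_n|/n$ tend to one in probability. W.h.p., $M_n\le n^{\theta+o(1)}$, and at most $n^{1-s/2}$ indices $j\le n$ have $q(X_{j-1})>s\ell$ or $q(\varepsilon_j)>s\ell$.*

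*(ii) W.h.p., $\|\bar\varepsilon\|\le hn^{-s}$ and $q(\bar X_n)\le s\ell$. Moreover, $d_2(\mathcal L^*(\varepsilon_t^*),\mathfrak G(0,\Gamma))\to0$ in probability.*

*(iii) Fix $C,\delta>0$. W.h.p., no ball of radius $Cb$ contains more than $n^{1-\theta+\delta}$ of $\varepsilon_1,\dots,\varepsilon_n$, and no ball of radius $Ch$ contains more than $mn^\delta$ of them.*

*Proof.* Partition $\mathcal Y$ into $n^{\theta+o(1)}$ cells of diameter at most $b$, by Lemma A.1(iv). The regressors in one cell contribute at most one to $\sum_j1/k_j$. So on $E_n$,

$$M_n\le\sum_{j\le n}k_j^{-1}\le n^{\theta+o(1)}.\tag{4.4}$$

The rest of (i) follows from Markov's inequality, Lemma A.1(i) and $\mathbb P(X_0\notin\mathcal U(r_n))\to0$.

By Lemma A.2(i), (4.4) and (4.2), w.h.p.

$$\frac1n\sum_{j\in\mathcal I_n}\|\hat\varepsilon_j-\varepsilon_j\|^2\le2\ell^8\big(\beta^2+n^{\theta-1+o(1)}\big)=o(h^2n^{-2s}).\tag{4.5}$$

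The sum $\sum_{\mathcal I_n}\varepsilon_j$ is a martingale and is $O_p(\sqrt n)$. Also, $\sum_{\mathcal J_n}\hat\varepsilon_j=\sum_{\mathcal I_n}\hat\varepsilon_j$. Since $n^{-1/2}=o(hn^{-s})$, the bound on $\bar\varepsilon$ follows. We also have, w.h.p.,

$$\|\bar X_n\|\le C\ \text{ under (F)},\qquad\|\bar X_n\|\le hn^{-s}\ \text{ under (W)},\tag{4.6}$$

and this bounds $q(\bar X_n)$.

The empirical law of $\varepsilon_1,\dots,\varepsilon_n$ converges to $\mathfrak G(0,\Gamma)$ in $d_2$ (Bickel and Freedman, 1981). By integrability of $\|\varepsilon_t\|^2$, removing $o_p(n)$ points does not change this limit. Together with (4.5), this proves (ii).

For (iii), a ball containing $\varepsilon_i$ lies in the ball of twice the radius around $\varepsilon_i$. Given $\varepsilon_i$, the number of other innovations in that ball is binomial. By Lemma A.1(iii), its mean is at most $n^{1-\theta+o(1)}$, respectively $mn^{o(1)}$. Apply Chernoff's bound and sum over $i$. ∎

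The number of zero residuals undergoes a sharp transition.

**Proposition 4.2.**

*(i) Under (F), if $\limsup r_n/r_n^*<1$, then $M_n=0$ w.h.p.*

*(ii) Under (F) with $\liminf r_n/r_n^*>1$, and under (W) with any $r_n\to\infty$, we have $\log M_n/\log n\to\theta$ in probability.*

*Proof.* Under (F), $\log(nb^D)\sim(1-\theta)\ell$, and $q\le r^2/(2\sigma^2)$ on $\mathcal U(r)$. In case (i) there is thus a fixed $u<1-\theta$ with $q\le u\ell$ on $\mathcal U(r_n)$ for large $n$. Lemma A.2(ii) gives $k_j\ge2$ for all $j\in\mathcal I_n$.

In (ii), only the lower bound remains. Fix a small $\delta\in(0,\theta/2)$ and put $u=1-\theta+\delta$. We construct a set $\mathcal R\subset\mathcal U(r_n)$, with $b$-neighbourhood $\mathcal R^+$, such that

$$\begin{aligned}\mathbb P(X_t\in\mathcal R\mid\mathcal F_{t-1})&\ge n^{-u-o(1)},\\ \mathbb P(X_t\in\mathcal R^+\mid\mathcal F_{t-1})&\le n^{-u+o(1)},\\ \sup_{y\in\mathcal R^+}\mathbb P(\|X_t-y\|\le b\mid\mathcal F_{t-1})&\le n^{-u-\theta+o(1)}.\end{aligned}\tag{4.7}$$

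Under (F), let $y_0$ attain the minimum defining $\sigma$, and take $\mathcal R=B(\sqrt{2u\ell}\,y_0,1)$. The Lipschitz norm on $\mathcal R$ is $\sigma\sqrt{2u\ell}+O(1)$, which is below $r_n$ if $\delta$ is small. Within distance two of the centre, $q=u\ell+O(\sqrt\ell)$. So (4.1) gives (4.7).

Under (W), let $i_0=\lceil(2/a)\log\ell\rceil$ and $v=\sqrt{2u\ell\lambda_{i_0}}\asymp\ell^{-1/2}$. Take

$$\mathcal R=\{y\in\mathcal U(r_n):v\le\langle y,e_{i_0}\rangle\le2v\}.$$

We have $v\|e_{i_0}\|_{\rm Lip}\to0$ and $\sum_i\sqrt{\lambda_i}\|e_i\|_{\rm Lip}<\infty$. For large $n$, the expansion of $X_t$ without its $i_0$-th term therefore has Lipschitz norm at most $r_n-1$ with probability at least $1/2$. This event is independent of $\xi_{t,i_0}$, and the first bound in (4.7) follows.

Since $b=o(v)$, we have $\mathbb P(\langle X_t,e_{i_0}\rangle\ge v-2b)=n^{-u+o(1)}$. This gives the second bound. For the third, the other coordinates contribute a further factor of at most $\prod_{i\ne i_0}\min(1,b/\sqrt{\lambda_i})=n^{-\theta+o(1)}$, by (A.1).

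By the first bound in (4.7), w.h.p. at least $n^{\theta-\delta-o(1)}$ regressors lie in $\mathcal R$. Any of them that is not isolated belongs to a pair of times $t<t'$ with $X_t\in\mathcal R^+$ and $\|X_{t'}-X_t\|\le b$. The expected number of such pairs is at most $n^{2-2u-\theta+o(1)}=n^{\theta-2\delta+o(1)}$. Hence $M_n\ge n^{\theta-2\delta}$ w.h.p., and $\delta$ can be arbitrarily small. ∎

The indices in $\mathcal B_n$ may have very few neighbours, and their residuals can be far from the innovations. The next result shows that these residuals cannot accumulate anywhere. The difficulty is that each observation is both a response and a regressor.

**Proposition 4.3.** *For each fixed $C$,*

$$\sup_{z\in\mathcal S}\#\{j\in\mathcal B_n:\|\hat\varepsilon_j-z\|\le Ch\}=o_p(m).$$

*Proof.* On $E_n$ the residuals lie in $\mathcal Y$. By Lemma A.1(iv), it suffices to consider $n^2$ deterministic balls of radius $\rho=(2C+1)h$. Fix one of them, $B(z,\rho)$, and let $\mathcal A=\{j\in\mathcal B_n:\hat\varepsilon_j\in B(z,\rho)\}$. Fix an integer $p>4/s$.

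Call a tuple $S\in\mathcal A^p$ *admissible* if it has two properties:

* its entries are pairwise at least two apart;
* whenever an entry $j$ has $k_j<2p$, no other entry lies in $\mathcal N_b(X_{j-1})$.

In a uniformly chosen tuple, a given ordered pair of positions violates these requirements with probability at most $(2p+3)/|\mathcal A|$. So at least half of the tuples are admissible if $|\mathcal A|\ge2p^2(2p+3)$. For an admissible tuple, the matrix

$$W_{jj'}=k_j^{-1}\mathbf 1\{j'\in\mathcal N_b(X_{j-1})\},\qquad j,j'\in S,$$

has row sums at most $1/2$. Indeed, a row sum is at most $p/k_j$ if $k_j\ge2p$. Otherwise it equals $1/k_j$, and $k_j\ge2$.

Now fix a deterministic tuple $S$ with entries at least two apart. Condition on $\mathcal K=\sigma(X_t:0\le t\le n,\ t\notin S)$. By the Markov property, the $X_j$, $j\in S$, are conditionally independent. Under (W) they keep their law. Under (F), $X_j$ has conditional density proportional to

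$$y\mapsto f(y-\Psi(X_{j-1}))\,f(X_{j+1}-\Psi(y)),$$

with the second factor absent if $j=n$. By (4.1), this density is at most $n^{o(1)}$ when $X_{j+1}\in\mathcal Y$. So in both models, if the conditioning variables lie in $\mathcal Y$, each $X_j$ falls in any given ball of radius $2\rho$ with conditional probability at most $F_x(h)n^{o(1)}$.

Given $\mathcal K$, the sets $\mathcal N_b(X_{j-1})$, $j\in S$, are determined by the $p^2$ indicators $\mathbf 1\{\|X_{j'}-X_{j-1}\|\le b\}$, $j,j'\in S$. On each of the $2^{p^2}$ patterns of these indicators, and for $S\in\mathcal A^p$,

$$\hat\varepsilon_j=X_j-\sum_{j'\in S}W_{jj'}X_{j'}-c_j,\qquad j\in S,$$

with $\mathcal K$-measurable $W$ and $c_j$. If the row sums of $W$ are at most $1/2$, the absolute row sums of $(I-W)^{-1}$ are at most two. The conditions $\hat\varepsilon_j\in B(z,\rho)$, $j\in S$, then confine each $X_j$ to a $\mathcal K$-measurable ball of radius $2\rho$.

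Admissibility also requires $q(X_{j-1})>s\ell$ for all $j\in S$. This event is $\mathcal K$-measurable, and it has probability at most $n^{-ps+o(1)}$ by Lemma A.1(i). Consequently,

$$\mathbb P(E_n,\ S\text{ is admissible})\le\big(F_x(h)\,n^{-s+o(1)}\big)^p.$$

Put $A=\max\{2p^2(2p+3),\,mn^{-s/2}\}$, so that $A=o(m)$. Summing over tuples and using Markov's inequality gives

$$\mathbb P(E_n,\ |\mathcal A|\ge A)\le2A^{-p}\big(mn^{-s+o(1)}\big)^p\le n^{-ps/2+o(1)}=o(n^{-2}).$$

A union bound over the balls finishes the proof. ∎

The nonzero residuals therefore have the correct small ball probabilities.

**Lemma 4.4.**

*(i) Under (F), let $g:\mathbb R^D\to\mathbb R$ be bounded, compactly supported and Riemann integrable. Then*

$$\sup_z\Big|\frac1{nh^D}\sum_{j\in\mathcal I_n\setminus\mathcal Z_n}g\Big(\frac{\hat\varepsilon_j-\bar\varepsilon-z}h\Big)-f(z)\int g\Big|=o_p(1).$$

*(ii) Under (W), the counts $H_\pm=\#\{j\in\mathcal G_n:\|\varepsilon_j\|\le h(1\pm3n^{-s})\}$ satisfy $H_\pm/m\to1$ in probability.*

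*Proof.* For (i), approximation from above and below reduces the claim to Lipschitz $g$ with compact support. Proposition 4.3 removes the indices in $\mathcal B_n$. For $j\in\mathcal G_n$, replace $\hat\varepsilon_j-\bar\varepsilon$ by $\varepsilon_j$. By (4.3) and Lemma 4.1, this changes at most $mn^{s/2}$ terms, each by at most $Cn^{-s}$.

Since $\{j\in\mathcal G_n\}\in\mathcal F_{j-1}$, the sum

$$\sum_{j\in\mathcal G_n}\big\{g((\varepsilon_j-z)/h)-\mathbb Eg((\varepsilon_j-z)/h)\big\}$$

is a martingale. It has bounded increments and predictable variance at most $Cnh^D$. By Freedman's (1975) inequality, its modulus exceeds $\delta nh^D$ with probability at most $2\exp(-c_\delta nh^D)$.

As $nh^D\asymp n^{2/(D+2)}$, a grid of mesh $n^{-5}$ and the Lipschitz property make this estimate uniform over $\|z\|\le C\sqrt\ell$. Outside that ball, for large $C$, the empirical sum vanishes on $E_n$ and $f(z)=o(1)$. Finally, $|\mathcal G_n|/n\to1$, and $h^{-D}\mathbb Eg((\varepsilon_j-z)/h)\to f(z)\int g$ uniformly in $z$.

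For (ii), $\log\phi$ is concave. Its slope on $[3h/4,\infty)$ is therefore at most $4h^{-1}\log(1/\phi(h/2))=O(\ell/h)$. Hence $\phi(h(1\pm3n^{-s}))\sim\phi(h)$. Now apply Lemma A.3 to the events counted by $H_\pm$. ∎

We turn to the simulated process. Only finitely many of the preceding statements about the data are used below. They hold simultaneously, with deterministic error terms, on events of probability tending to one. We fix any sequence of samples from these events and argue under $\mathbb P^*$.

The pilot need not be a contraction, so we must show that the process cannot be trapped in a sparse region. This needs one further event, which is specified in the proof.

**Lemma 4.5.** *W.h.p., $\mathbb P^*(X_t^*\text{ is not regular})\le n^{-s/7}$ for all $2\le t\le n$.*

*Proof.* Let $\mathcal T=\{y\in\mathcal Y:q(\hat\Psi_b(y))>s\ell\}$, and take $y\in\mathcal T$. Since $q(\bar X_n)\le s\ell$, we have $\hat\Psi_b(y)=\tilde\Psi_b(y)$. By convexity, some $j\in\mathcal N_b(y)$ has $q(X_j)>s\ell$.

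The error $\|\tilde\Psi_b(y)-\Psi(y)\|$ is at least one under (F), and at least $n^{-o(1)}$ under (W). So Lemma A.2(i) gives $k(y)\le n^{o(1)}$. Lemma A.2(ii) then forces $q(X_{j-1})>(1-\theta-s/2)\ell$. Thus $\mathcal T\subset\bigcup_{j\in\mathcal O}B(X_{j-1},b)$, where

$$\mathcal O=\{j\le n:q(X_{j-1})>(1-\theta-s/2)\ell,\ q(X_j)>s\ell\}.$$

Lemma A.1(i) gives $\mathbb E|\mathcal O|\le n^{\theta-s/2+o(1)}$. So w.h.p. $|\mathcal O|\le n^{\theta-s/3}$, and we add this to the fixed events.

Given $\mathcal F_{t-1}^*$, suppose $J_t\in\mathcal G_n$. By (4.3), $X_t^*$ can lie in a given ball of radius $b$ only if $\varepsilon_{J_t}$ lies in a known ball of radius $2b$. Lemma 4.1, with $\delta=s/6$, gives for $t\ge1$

$$\mathbb P^*(X_t^*\in\mathcal T\mid\mathcal F_{t-1}^*)\le\frac2n\big(n^{1-s/2}+n^{\theta-s/3}\,n^{1-\theta+s/6}\big)\le4n^{-s/6}.$$

Now suppose that $X_t^*\notin\mathcal T$, $J_{t+1}\in\mathcal G_n$ and $q(\varepsilon_{J_{t+1}})\le s\ell$. Then $w=\hat\Psi_b(X_t^*)+\varepsilon_{J_{t+1}}$ lies in $\mathcal Y$ and has $q(w)\le4s\ell$. Moreover, $\|X_{t+1}^*-w\|\le2hn^{-s}\le b$. By (R1), $X_{t+1}^*$ is regular. The three suppositions fail with total probability at most $4n^{-s/6}+4n^{-s/2}$. ∎

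By (R2) and (4.6), at every regular $y$,

$$\|\hat\Psi_b(y)\|\le C\ \text{ under (F)},\qquad\|\hat\Psi_b(y)\|\le hn^{-s}\ \text{ under (W)}.\tag{4.8}$$

The next lemma uses the coupling of Franke, Kreiss and Mammen (2002), which KF also employ.

**Lemma 4.6.** *Under (F), $n^{-1}\sum_{t=1}^nf(x-\hat\Psi_b(X_{t-1}^*))\to f_X(x)$ in $\mathbb P^*$-probability.*

*Proof.* The pilot is bounded everywhere by $C\sqrt\ell$. So Lemma 4.5 and (4.8) give $\mathbb E^*\|X_t^*\|\le C$ for $t\ge3$. All norms on $\mathcal S$ are equivalent, whence $\mathbb P^*(X_t^*\notin\mathcal U(r_n))\le C/r_n$. Uniformly in $t\ge3$,

$$\mathbb E^*\|\hat\Psi_b(X_t^*)-\Psi(X_t^*)\|\le hn^{-s}+C/r_n+C\sqrt\ell\,n^{-s/7}\to0.\tag{4.9}$$

Choose independent pairs $(\varepsilon_t^*,\tilde\varepsilon_t)$ with $\tilde\varepsilon_t\sim\mathfrak G(0,\Gamma)$ that attain the distance in Lemma 4.1(ii). Let $\tilde X$ be a stationary solution of (1.1) driven by $\tilde\varepsilon$. For $t\ge4$,

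$$\mathbb E^*\|X_t^*-\tilde X_t\|\le L_\Psi\,\mathbb E^*\|X_{t-1}^*-\tilde X_{t-1}\|+o(1).$$

Thus the time average of these expectations tends to zero. Since $f$ is bounded and Lipschitz, the claim follows from (4.9) and the ergodic theorem for $\tilde X$. ∎

We can now count the visits to the smoothing window. Put

$$I_t^*=\mathbf 1\{\|X_{t-1}^*-x\|\le h\},\qquad K^*=\sum_{t=1}^nI_t^*,\qquad U^*=\frac1{hK^*}\sum_{t=1}^nI_t^*(X_{t-1}^*-x).$$

Note that $\|U^*\|\le1$ whenever $K^*\ge1$.

**Proposition 4.7.**

*(i) Under (F), suppose that the bootstrap is pruned or that $M_n=o_p(m)$. Then $K^*/m\to1$ and $U^*\to0$ in $\mathbb P^*$-probability.*

*(ii) Under (W), the pruned bootstrap has $K^*/m\to1$ in $\mathbb P^*$-probability.*

*(iii) Under the assumptions of Theorem 3.1(ii) or Theorem 3.2, there is $\eta>0$ such that the plain bootstrap has $\mathbb P^*(K^*\ge mn^\eta)\to1$.*

*Proof.* (i) The zero residuals are absent or have total probability $o(h^D)$. Lemma 4.4(i) therefore gives, uniformly in $t$ and the past,

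$$\mathbb E^*\Big[g\Big(\frac{X_t^*-x}h\Big)\Bigm|\mathcal F_{t-1}^*\Big]=h^D\Big(f\big(x-\hat\Psi_b(X_{t-1}^*)\big)\int g+o(1)\Big).\tag{4.10}$$

Take $g=\mathbf 1_{B(0,1)}$, and then $g(v)=v_i\mathbf 1_{B(0,1)}(v)$ for each coordinate $i$. By Lemma 4.6, the sums of (4.10) over $t$ are $m(1+o_p(1))$ and $o_p(m)$, respectively. Lemma A.3 with $v=m$ shows that the martingale parts are $o_p(m)$.

(ii) Consider $V=\sum_t\mathbb P^*(\|X_t^*\|\le h\mid\mathcal F_{t-1}^*)$. By Proposition 4.3, draws from $\mathcal B_n$ contribute $o(m)$ to $V$.

If $X_{t-1}^*$ is regular and $J_t\in\mathcal G_n$, then $\|X_t^*-\varepsilon_{J_t}\|\le3hn^{-s}$. At each such time, draws from $\mathcal G_n$ therefore contribute between $H_-/|\mathcal J_n|$ and $H_+/|\mathcal J_n|$. At any other time they contribute at most $2mn^{s/14-1}$, by Lemma 4.1(iii). The expected number of these other times is at most $2+n^{1-s/7}$.

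Lemma 4.4(ii) now gives $V/m\to1$, and Lemma A.3 finishes the proof.

(iii) Let $H$ be the number of times $0\le t\le n-2$ at which

$$\|\hat\Psi_b(X_t^*)-\bar\varepsilon-x\|\le h.\tag{4.11}$$

We claim that $\mathbb P^*(H\ge cnh^\kappa)\to1$, where we put $\kappa=0$ under (W). By Lemma 4.5, all but $o_p(n)$ of the $X_t^*$ are regular. Under (W), (4.11) holds at every regular point by (4.8), and the claim follows.

Under (F), take the set in (3.1) with $\rho=h/4$. Choose a maximal subset whose points are more than $h/2$ apart. It has at least $ch^{\kappa-D}$ points. The balls of radius $h/4$ around them are disjoint, and $\|\Psi-x\|\le h/2$ on each ball. These balls lie in a fixed bounded set, so for large $n$ their points are regular and belong to $\mathcal U(r_n)$. Thus (4.11) holds whenever $X_t^*$ lies in one of them.

If $X_{t-1}^*$ is regular, (4.8) and Lemma 4.4(i) give each ball conditional probability at least $ch^D$. Their union then has conditional probability at least $ch^\kappa$. Since $\kappa<D$, we have $nh^\kappa\to\infty$, and Lemma A.3 proves the claim.

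If (4.11) holds and $J_{t+1}\in\mathcal Z_n$, then $X_{t+1}^*\in B(x,h)$. The conditional probabilities of these events sum to at least $HM_n/n$. By Proposition 4.2 and Lemma A.3, for each small $\delta>0$,

$$\mathbb P^*\big(K^*\ge ch^\kappa n^{\theta-\delta}\big)\to1.$$

Under (F), $h^\kappa n^\theta/m=n^{(\gamma D-\kappa-2)/(D+2)+o(1)}$. Under (W), $n^\theta/m=n^{\theta+o(1)}$. Both exponents are positive. ∎

*Proof of Theorems 3.1–3.3.* By (R1), (R2) and (4.6), we have $\|\hat\Psi_b-\Psi\|\le hn^{-s}$ on $B(x,h)\cap\mathcal Y$. Taylor's formula and $h\sqrt m\to L$ give, on $\{K^*\ge1\}$,

$$T_n^*=\frac{\sqrt m}{K^*}\sum_{t=1}^nI_t^*\varepsilon_t^*+L\Psi'(x)U^*+o(1).\tag{4.12}$$

Under (W) the middle term is zero.

*The original statistic.* The same expansion holds for $T_n$, with the unstarred quantities $I_t$, $K$ and $U$. Under (F), the analogue of (4.10), with $\Psi$ in place of $\hat\Psi_b$, follows from the uniform continuity of $f$. The ergodic theorem and Lemma A.3 give $K/m\to1$ and $U\to0$. Under (W), $K$ is binomial with mean $m\to\infty$. In both cases, Lemma A.4 gives $T_n\Rightarrow\mathfrak G(0,\Gamma)$.

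*Consistency.* Under the assumptions of Theorem 3.1(i), we have $M_n=o_p(m)$. If $\gamma D<2$, this follows from (4.4) and $m\asymp n^{2/(D+2)}$. Below the critical radius, it follows from Proposition 4.2(i). Now combine (4.12), Proposition 4.7(i)–(ii), Lemma 4.1(ii) and Lemma A.4. They give $\mathcal L^*(T_n^*)\Rightarrow\mathfrak G(0,\Gamma)$ along every fixed sequence of samples from our events. This proves Theorem 3.1(i) and Theorem 3.3.

*Failure.* Apply Lemma A.3 with increments $I_t^*\varepsilon_t^*$, with $p_t=CI_t^*$ and with $v=mn^\eta$. By Proposition 4.7(iii), the first term in (4.12) is $O_p(n^{-\eta/2})$ under $\mathbb P^*$. Hence $\|T_n^*\|\le L\|\Psi'(x)\|+o_p(1)$. Since $\mathfrak G(0,\Gamma)$ has unbounded support, the bootstrap is inconsistent.

If $\Psi'(x)=0$, which includes (W), then $c_n^*\to0$ in probability. For each $\delta>0$, the coverage is at most $\mathbb P(\|T_n\|\le\delta)+o(1)$. It tends to zero because $\mathfrak G(0,\Gamma)$ has no atom at the origin. This proves Theorem 3.1(ii) and Theorem 3.2. ∎

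## A Appendix

This appendix uses the notation of Section 4 but none of its lemmas or propositions. We need three standard properties of Gaussian measures (Bogachev, 1998). The function $\log\phi$ is concave, and the Cameron–Martin formula and Anderson's inequality give

$$\phi(\rho)\exp\Big(-\frac12\sum_i\frac{\langle y,e_i\rangle^2}{\lambda_i}\Big)\le\mathbb P(\|\varepsilon_t-y\|\le\rho)\le\phi(\rho).$$

Much finer small ball asymptotics than those below are known; see Mas (2012).

**Lemma A.1.** *Under (W), $\log\phi(\rho)\sim-a^{-1}\log^2(1/\rho)$ as $\rho\to0$, and $\log^2(1/h)\sim a\ell$. In both models, the following hold for fixed $u,C>0$ and large $n$.*

*(i) $\mathbb P(q(X_t)>u\ell\mid\mathcal F_{t-1})\le n^{-u+o(1)}$, and likewise for $\varepsilon_t$.*

*(ii) $\mathbb P(\|X_t-y\|\le b\ell^{-3}\mid\mathcal F_{t-1})\ge n^{-\theta-o(1)}e^{-q(y)}$ for $y\in\mathcal Y$.*

*(iii) Under the law of $\varepsilon_t$, balls of radius $Cb$ have mass at most $n^{-\theta+o(1)}$, and balls of radius $Ch$ have mass at most $F_x(h)n^{o(1)}$.*

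*(iv) The set $\mathcal Y$ has partitions into $n^{\theta+o(1)}$ cells of diameter at most $b$, into at most $n^2$ cells of diameter at most $h$, and into $e^{O(\ell^2)}$ cells of diameter at most $n^{-5}$.*

*(v) $\mathbb P\big(\big|\|X_t-y\|-b\big|\le n^{-5}\mid\mathcal F_{t-1}\big)\le n^{-2}$ for all $y$.*

*Proof.* Under (W), put $\tau=\log(1/\rho)$. Then

$$\prod_i\min\big(1,\rho/\sqrt{\lambda_i}\big)=\exp\Big(-\sum_i(\tau-ai/2)_+\Big)=\exp\big(-\tau^2/a+O(\tau)\big).\tag{A.1}$$

This product bounds $\phi(\rho)$ from above. For a lower bound, take $N'=\lceil4\tau/a\rceil$. For small $\rho$, the coordinates beyond $N'$ have total squared norm at most $\rho^2/2$ with probability at least $1/2$. The first $N'$ coordinates are all at most $\rho/\sqrt{2N'}$ in modulus with probability at least $e^{-O(\tau\log\tau)}$ times (A.1). This proves the asymptotics of $\phi$. Those of $h$ follow from (B).

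For (i), we have $\mathbb Ee^{(1-\delta)q(\varepsilon_t)}=\delta^{-N/2}=n^{o(1)}$ for each fixed $\delta\in(0,1)$. Use Markov's inequality and the boundedness of $q(\Psi)$.

Under (F), (ii) and (iii) follow from (4.1) and the boundedness of $f$. Under (W), (iii) follows from Anderson's inequality. For (ii), a point $y\in\mathcal Y$ is within $Cb^2\sqrt\ell=o(b\ell^{-3})$ of its projection on the first $N$ coordinates. Apply the Cameron–Martin bound to that projection, with radius $b\ell^{-3}/2$.

Under (F), $(C\sqrt\ell/\rho)^D$ cells of diameter $\rho$ suffice for (iv). Under (W), divide each of the first $N'$ coordinates into intervals of length $\rho/\ell$. For $\rho\in\{b,h,n^{-5}\}$, the remaining coordinates have norm $o(\rho)$ on $\mathcal Y$, so the cells have diameter at most $\rho$. By (A.1), their number is at most $\exp(\tau^2/a+O(\tau\log\ell))$.

For (v), condition also on all coordinates of $X_t$ except the first. The event confines $\langle X_t-y,e_1\rangle^2$ to an interval of length $4bn^{-5}$. It therefore confines the first coordinate to a set of Lebesgue measure $O(n^{-5/2})$. ∎

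The following bounds for the pilot remain informative in windows with very few points.

**Lemma A.2.**

*(i) W.h.p., for all $y\in\mathcal Y$ with $k(y)\ge1$,*

$$\|\tilde\Psi_b(y)-\Psi(y)\|\le\ell^4\big(\beta+k(y)^{-1/2}\big).$$

*(ii) Fix $u,\delta>0$ with $u+\delta<1-\theta$. W.h.p., $k(y)\ge n^{1-\theta-u-\delta}$ whenever $y,w\in\mathcal Y$, $\|y-w\|\le b$ and $q(w)\le u\ell$.*

*Proof.* Fix an $n^{-5}$-net in $\mathcal Y$ with $e^{O(\ell^2)}$ points.

(i) For a net point $y'$, let $t_1<t_2<\cdots$ be the successive times $t\ge0$ at which the infinite series visits $B(y',b)$. The variables $\varepsilon_{t_i+1}$ are independent with law $\mathfrak G(0,\Gamma)$. The sum of the first $k$ of them has norm above $\ell^2\sqrt k$ with probability at most $Ce^{-c\ell^4}$.

Under (F), we also have $\Psi(X_{t_i})-\Psi(y')=\Psi'(y')(X_{t_i}-y')+O(b^2)$. Given $\mathcal F_{t_{i-1}}$, with $t_0=-1$, the law of $X_{t_i}$ is a mixture of the densities proportional to $f(\cdot-v)\mathbf 1_{B(y',b)}$, with $v$ in the range of $\Psi$. Each of these is $1+O(b\sqrt\ell)$ times the uniform density. So $X_{t_i}-y'$ has conditional mean $O(b^2\sqrt\ell)$, and its norm is at most $b$. By Azuma's inequality, the sum of its first $k$ centred values has norm above $\ell^2\sqrt k$ with probability at most $Ce^{-c\ell^4}$.

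A union bound over $k\le n$ and the net shows that w.h.p., at all net points,

$$\Big\|\sum_{j\in\mathcal N_b(y')}\big(X_j-\Psi(y')\big)\Big\|\le C\sqrt\ell\,\beta\,k(y')+C\ell^2\sqrt{k(y')}.\tag{A.2}$$

By Lemma A.1(v), the probability that more than $\ell^2$ regressors lie within $n^{-5}$ of the sphere $\partial B(y',b)$ is at most $n^{-\ell^2}=e^{-\ell^3}$. So w.h.p. this happens at no net point. If $\|y-y'\|\le n^{-5}$, the sets $\mathcal N_b(y)$ and $\mathcal N_b(y')$ then differ in at most $\ell^2$ indices. On $E_n$, each summand in (A.2) has norm $O(\sqrt\ell)$. Passing from $y'$ to $y$ and dividing by $k(y)\ge1$ gives the bound $C\ell^3(\beta+k(y)^{-1/2})$, which proves (i).

(ii) Put $\rho=b\ell^{-3}$, and consider a net point $y'$ with $q(y')\le(u+\delta/2)\ell$. By Lemma A.1(ii), the number of regressors in $B(y',\rho)$ stochastically dominates a binomial variable with mean $n^{1-\theta-u-\delta/2-o(1)}$. By Chernoff's bound, w.h.p. all these counts are at least $n^{1-\theta-u-\delta}$.

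Given $y$ and $w$ as in the statement, let $y'$ be a net point within $n^{-5}$ of $w+2\ell^{-3}(y-w)\in\mathcal Y$. Then $B(y',\rho)\subset B(y,b)$. Moreover,

$$\sqrt{q(y')}\le\sqrt{q(w)}+2\ell^{-3}\sqrt{q(y)}+o(1)\le\sqrt{u\ell}+o(1),$$

so $y'$ is one of the points just considered. ∎

The last two lemmas are standard. We include their short proofs.

**Lemma A.3.** *Let $\Delta_t$ be martingale differences in a Hilbert space. Suppose their conditional second moments are bounded by predictable variables $p_t$, and put $V=\sum_{t\le n}p_t$. For every $v>0$,*

$$\mathbb E\bigg[\frac{\|\sum_{t\le n}\Delta_t\|^2}{(v+V)^2}\bigg]\le\frac{16}v.$$

*In particular, suppose the conditional probabilities of adapted events have a sum $V$ that tends to infinity in probability. Then the number of events that occur is $V(1+o_p(1))$.*

*Proof.* Let $V_t=\sum_{u\le t}p_u$ and $S_t=\sum_{u\le t}\Delta_u/(v+V_u)$. Then $\mathbb E\|S_n\|^2\le\mathbb E\sum_tp_t/(v+V_t)^2\le1/v$. Summation by parts gives $\|\sum_t\Delta_t\|\le2(v+V)\max_t\|S_t\|$. Apply Doob's inequality. For the last assertion, choose $v\to\infty$ so slowly that $V\ge v$ w.h.p. ∎

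**Lemma A.4.** *For each $n$, let $\zeta_t$ be adapted, centred and independent of the past, with common law $Q_n$, where $d_2(Q_n,\mathfrak G(0,\Gamma))\to0$. Let $I_t\in\{0,1\}$ be predictable. If $m\to\infty$ and $m^{-1}\sum_{t\le n}I_t\to1$ in probability, then*

$$m^{-1/2}\sum_{t\le n}I_t\zeta_t\Rightarrow\mathfrak G(0,\Gamma).$$

*Proof.* Extend the sequence, putting $I_t=1$ for $t>n$. The variables selected by the $I_t$ are independent with law $Q_n$. Kolmogorov's maximal inequality allows us to replace their random number by $\lfloor m\rfloor$, at a cost $o_p(\sqrt m)$. Couple each summand optimally with a Gaussian vector. The law of the normalized sum of $\lfloor m\rfloor$ terms is then within $d_2(Q_n,\mathfrak G(0,\Gamma))$ of $\mathfrak G(0,\Gamma)$. ∎
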